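# Age-Structured Vaccination without Serological Screening: Sharp Bounds on the Death Toll

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaccination strategies designed on the age-structured Susceptible-Infected-Recovered-Deceased (SIRD) model, for instance by Model Predictive Control (MPC), often subtract every dose from the susceptible compartment. In practice, some doses go to individuals whose infection went unnoticed. This work determines how many more deaths this can cause in the continuous-time model with $n_a$ age groups, arbitrary contacts and a perfect vaccine. Suppose that a fraction $p<1$ of the infections is recorded and that only recorded cases are skipped. Then every plan produces at most $1+(1-p)+\dots+(1-p)^{n_a}$ times its predicted number of deaths, counted from the start of the outbreak, in every group and at every time. If the capacity may vary in time, this factor is the best possible, even when the unscreened campaign is re-optimized. Under a constant capacity it is approached with one more group. The additional capacity that guarantees a prescribed factor for any number of groups is also found exactly. When no infection is recorded, a factor 2 is guaranteed if and only if the capacity is multiplied by at least $32/27$. A version for the daily Euler model, which requires a margin on the transmission probabilities, carries the upper bounds over to MPC.

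**Keywords**: Epidemic control, Serological screening, Vaccination capacity, Worst-case analysis, Model predictive control

## 1 Introduction

When a vaccine becomes available during an epidemic, part of the population is already immune. Many of these individuals were never diagnosed, and without an antibody test they cannot be told apart from susceptible ones. A dose given to one of them is withheld from someone who is still at risk. Decision makers must therefore choose between screening the population, expanding the campaign, and accepting the loss.

Many optimization models leave this loss out. Sonveaux et al. (2026) design an MPC vaccination strategy for Wallonia on an age-structured SIRD model, and show that the optimal cost bounds the future death toll. Their daily capacity is an observed number of injections, but in their dynamics each injection removes one susceptible individual. Their guarantee thus presupposes perfect screening. The same convention is used by Moschen and Aronna (2025) and by Almeida et al. (2026). This raises the question studied here: what is a predicted death toll worth when the doses are administered without screening?

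No uniform answer is to be expected at first sight, because an epidemic amplifies small losses exponentially. Consider one group of size $P$ at low prevalence, with transmission rate $\beta$, removal rate $\gamma<\beta$ and $\bar v$ doses per day. The logarithm of the prevalence rises by $(\beta-\gamma)^2P/(2\beta\bar v)$ before the peak. Losing a fixed 1% of the doses can hence multiply the peak by an arbitrarily large factor.

The benefit of screening has been estimated by simulation. Bubar et al. (2021) find that redirecting doses to seronegative individuals increases the impact of each dose. Ayoub et al. (2021) report, in a model of Qatar, that it halves the number of vaccinations needed to avert a death. On the theoretical side, Penn and Donnelly (2023) prove that vaccinating more and earlier is beneficial in a multi-group model where doses are given regardless of infection history. Almeida et al. (2026) prove that, when doses reach only susceptible individuals and only their total number is limited, they are best used at the outset. These theorems compare plans within one model. No bound between the two models that holds for all parameters appears to be known.

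In this paper, such a bound is established, and it is shown to be sharp. For the continuous-time model, with deaths counted from the start of the outbreak, the absence of screening costs at most a factor

$$c^*_{n_a}=1+q+\dots+q^{n_a}\le\min\{n_a+1,\ 1/p\},\qquad q=1-p,$$

where $p$ is the recorded fraction of infections. The factor does not depend on the contacts, the death rates, the capacity or the length of the campaign. It is the exact worst-case ratio of the two minimal death tolls when the capacity may vary in time. The exact trade-off between this loss and additional capacity, uniformly in the number of groups, is obtained as well.

The proofs use two classical tools. One is the description of an epidemic by its cumulative infection pressure (Kermack and McKendrick, 1927; Sellke, 1983). The other is the comparison of a solution of a concave monotone equation with a multiple of another solution (Krasnosel'skii, 1964). Trading capacity for information is an idea from scheduling (Kalyanasundaram and Pruhs, 2000). The additional observation needed here is that the share of susceptible individuals who miss their dose is at most the share that was predicted to be infected anyway.

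Section 2 describes the models with and without screening. Section 3 proves the bounds and their sharpness, and adapts them to MPC. Section 4 evaluates the constants and discusses the Walloon case, and Section 5 concludes.

## 2 Epidemiological Model

The starting point is the continuous-time model of Sonveaux et al. (2026), called the *nominal model* hereafter. For $k=1,\dots,n_a$,

$$
\dot S_k=-F_kS_k-u_k,\qquad \dot I_k=F_kS_k-\gamma_kI_k,\qquad \dot D_k=\gamma_{D_k}I_k,\qquad F_k=\lambda_k\sum_{j=1}^{n_a}C_{kj}I_j. \tag{1}
$$

Here $S_k$, $I_k$ and $D_k$ count the susceptible, infected and deceased individuals of a group of size $P_k$. The transmission probabilities $\lambda_k$ and the contact rates $C_{kj}$ are nonnegative. The removal rate is $\gamma_k=\gamma_{R_k}+\gamma_{D_k}$, with $\gamma_{R_k}\ge0$ and $\gamma_{D_k}>0$. The recovered compartment does not affect the others and is omitted. Time $0$ is the start of the outbreak:

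$$0<I_k(0)<P_k,\qquad S_k(0)=P_k-I_k(0),\qquad D_k(0)=0.$$

A *plan* is a measurable, locally bounded input $u\ge0$. It is called *nominal* if it keeps $S\ge0$ in (1).

Suppose now that a fraction $p$ of the infections, including the initial ones, is recorded, and let $q=1-p$. Recorded cases are not offered a dose, and recording does not alter transmission. Let $H_k$ be the number of unvaccinated individuals with an unrecorded past or present infection. The doses of group $k$ are spread uniformly over $S_k+H_k$, so the first equation of (1) is replaced by

$$
\dot S_k=-F_kS_k-u_k\frac{S_k}{S_k+H_k},\qquad \dot H_k=qF_kS_k-u_k\frac{H_k}{S_k+H_k},\qquad H_k(0)=qI_k(0). \tag{2}
$$

Doses offered to a group after $S_k+H_k$ has vanished are discarded. For $p=1$, this is the nominal model, and for $p<1$ it is called the *unscreened model*. Unrecorded cases remain in $H_k$ whatever their outcome. This is exact when the fatal cases are among the recorded ones, and overstates the waste otherwise.

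It is convenient to imagine that individuals are called in random order within their group, and that recorded cases are skipped when their turn comes. Let $M_k$ be the number not yet called, and let $a_k$ be the probability that an individual who is never vaccinated has been infected:

$$
1-a_k(t)=\frac{S_k(0)}{P_k}\,e^{-\int_0^tF_k},\qquad M_k(t)=\Big(P_k-\int_0^t\frac{u_k}{1-pa_k}\,ds\Big)_+. \tag{3}
$$

Differentiation shows that $S_k=(1-a_k)M_k$ and $H_k=qa_kM_k$ solve (2). In these variables the equations are locally Lipschitz, with $0\le I_k\le P_k$ and $0<a_k<1$. Every plan therefore has a unique trajectory.

The cumulative number of infections in group $k$ is

$$
Z_k(t)=I_k(0)+\int_0^tF_kS_k\,ds=P_ka_k(0)+\int_0^tM_k\dot a_k\,ds. \tag{4}
$$

Since $Z_k=I_k+\gamma_k\int_0^tI_k$, it follows that

$$
\frac{D_k(t)}{\gamma_{D_k}}=\int_0^tI_k\,ds=\int_0^te^{-\gamma_k(t-s)}Z_k(s)\,ds. \tag{5}
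$$

Finally, given a bounded measurable capacity $\bar v(t)\ge0$, the minimal death toll is

$$
J_p(\bar v)=\inf\Big\{\sum_kD_k(\infty):\ u\ge0,\ \sum_ku_k(t)\le\bar v(t)\text{ for all }t\Big\}.
$$

The epidemic depends on the plan only through $M$, and a given $M$ uses the fewest doses when $p=1$. Hence $0<J_1(\bar v)\le J_p(\bar v)$. The infimum $J_1$ may be restricted to nominal plans, by removing the discarded doses.

## 3 Bounds on the Death Toll

Throughout this section $0\le p<1$. Quantities of the unscreened model carry a tilde, and those of the nominal model do not.

### 3.1 A general comparison condition

Let $u$ be a nominal plan that vanishes before a time $t_v\ge0$. It is compared with the plan $\sigma u$ applied in the unscreened model, where $\sigma\ge1$.

Write $m_k=-\dot M_k$, so that $u_k=(1-a_k)m_k$ and $P_k=M_k(t)+\int_0^tm_k$. Integration by parts in (4) gives

$$
Z_k(t)=M_k(t)a_k(t)+\int_0^tm_k(s)a_k(s)\,ds. \tag{6}
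$$

In the unscreened model, (3) gives

$$
\tilde M_k(t)\le M_k(t)+\int_0^tm_k(s)\Big(1-\frac{\sigma(1-a_k(s))}{1-p\tilde a_k(s)}\Big)_+ds.
$$

Inserting this in (4) and exchanging the integrals yields

$$
\tilde Z_k(t)\le M_k(t)\tilde a_k(t)+\int_0^tm_k(s)\,G\big(a_k(s),\tilde a_k(s),\tilde a_k(t)\big)\,ds, \tag{7}
$$

where, for $0<z<1$ and $0\le\alpha\le\beta\le1$,

$$
G(z,\alpha,\beta)=\alpha+(\beta-\alpha)\Big(1-\frac{\sigma(1-z)}{1-p\alpha}\Big)_+.
$$

The function $G$ describes the individuals who were due to be called at time $s$. A fraction $\alpha$ of them is already infected. Those for whom no dose is left run the further risk $\beta-\alpha$.

**Lemma 1.** *Let $c:[0,\infty)\to[1,\infty)$ be nondecreasing, and define*

$$
\bar a_k(t)=1-(1-a_k(t))^{c(t)},\qquad \eta(t)=\max_k\sup_{s\le t}\big(\tilde a_k(s)-\bar a_k(s)\big)_+.
$$

*Suppose that there is a constant $K\ge1$ such that*

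$$
G\big(a_k(s),\tilde a_k(s),\tilde a_k(t)\big)\le c(t)a_k(s)+K\eta(t)\qquad\text{for all }k\text{ and }t_v\le s\le t. \tag{8}
$$

*Then $\tilde Z_k(t)\le c(t)Z_k(t)$ and $\tilde D_k(t)\le c(t)D_k(t)$ for all $k$ and $t$.*

**Proof.** Bernoulli's inequality gives $\bar a_k\le c\,a_k$, so that

$$
\tilde a_k(s)\le c(s)a_k(s)+\eta(t)\qquad\text{for }s\le t. \tag{9}
$$

From (6)–(9) it follows that

$$
\tilde Z_k(t)\le c(t)Z_k(t)+KP_k\eta(t). \tag{10}
$$

As $c$ is nondecreasing, (5) gives $\int_0^t\tilde I_j\le c(t)\int_0^tI_j+KP_j\int_0^t\eta$. Therefore

$$
\int_0^t\tilde F_k\le c(t)\int_0^tF_k+K'\int_0^t\eta,\qquad K'=K\max_k\lambda_k\sum_jC_{kj}P_j.
$$

Since $S_k(0)/P_k\ge(S_k(0)/P_k)^{c(t)}$, formula (3) yields

$$
1-\tilde a_k(t)\ge(1-a_k(t))^{c(t)}e^{-K'\int_0^t\eta}\ge1-\bar a_k(t)-K'\int_0^t\eta .
$$

Hence $\eta(t)\le K'\int_0^t\eta$. The function $\eta$ is bounded and nondecreasing, so Gronwall's inequality gives $\eta\equiv0$. The assertions follow from (10) and (5). ∎

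### 3.2 Vaccination at equal capacity

**Theorem 1.** *Let $u$ be a nominal plan that vanishes before $t_v$, and apply the same plan in the unscreened model. Then*

$$
\tilde Z_k(t)\le c\,Z_k(t)\quad\text{and}\quad\tilde D_k(t)\le c\,D_k(t)\qquad\text{for all }k\text{ and }t \tag{11}
$$

*with each of the following constants:*

*i. $c=c^*_{n_a}=1+q+\dots+q^{n_a}$;*

*ii. $c=\exp\big(\int_{t_v}^\infty\max_jF_j(t)\,dt\big)$, where $F$ is the nominal force of infection.*

*In particular, $J_p(\bar v)\le c^*_{n_a}J_1(\bar v)$ for every capacity.*

**Proof.** Both assertions are obtained by verifying (8) with $\sigma=K=1$. Fix $k$ and $t_v\le s\le t$, and write $z=a_k(s)$, $\alpha=\tilde a_k(s)$ and $\beta=\tilde a_k(t)$. With $\Delta=(\beta-\alpha)/(1-p\alpha)\in[0,1]$, one has

$$
G(z,\alpha,\beta)=\alpha+(z-p\alpha)_+\Delta=\max\{\alpha,\ (1-p\Delta)\alpha+z\Delta\}. \tag{12}
$$

*i.* For $x\in[0,1]^{n_a}$, define

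$$
Q(x)=\frac{1-q\prod_j(1-px_j)}{p}\quad\text{if }p>0,\qquad Q(x)=1+\sum_jx_j\quad\text{if }p=0.
$$

This function is increasing and affine in each variable, with slope $(1-pQ(x))/(1-px_k)$ in $x_k$. Moreover, $Q(0)=1$ and $Q(1,\dots,1)=c^*_{n_a}$.

Take $c(t)=Q(\tilde a(t))$, which is nondecreasing. Raising only the $k^{th}$ coordinate of $\tilde a(s)$ from $\alpha$ to $\beta$ shows that

$$
c(t)\ge c(s)+(1-pc(s))\Delta.
$$

By (12) and (9),

$$
G\le z\max\{c(s),\ c(s)+(1-pc(s))\Delta\}+\eta(t)\le z\,c(t)+\eta(t).
$$

Lemma 1 applies, and $c(t)\le c^*_{n_a}$.

*ii.* Take $c(t)=\exp\int_{t_v}^t\max_jF_j$ for $t\ge t_v$, and $c(t)=1$ before. By (3), the product $c\,(1-a_k)$ is nondecreasing on $[t_v,\infty)$. Since $(z-p\alpha)_+/(1-p\alpha)\le z$, formulas (12) and (9) give

$$
G\le(1-z)\alpha+z\beta\le z\big[c(s)(1-a_k(s))+c(t)a_k(t)\big]+\eta(t)\le z\,c(t)+\eta(t).
$$

Lemma 1 applies again. The bound on $J_p$ follows from assertion *i.* by taking the infimum over nominal plans. ∎

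### 3.3 Vaccination with additional capacity

When $p=0$, the factor $c^*_{n_a}$ grows with the number of groups. Any fixed relative increase in capacity removes this dependence. For $c\ge1$, define

$$
g(z,c)=\frac{(1-cz)\big(q+p(1-z)^c\big)}{(1-z)^{c+1}},\qquad \sigma_p(c)=\sup_{0<z<1}g(z,c).
$$

Letting $z\to0$ shows that $\sigma_p(c)\ge1$. The supremum is infinite for $c=1$. It is finite for $c>1$, because $g\le0$ when $z\ge1/c$. For $p=0$ and $c>1$, the derivative $\partial_zg$ has the sign of $1-c^2z$, so that

$$
\sigma_0(c)=\Big(1-\frac1c\Big)\Big(1-\frac1{c^2}\Big)^{-c-1}. \tag{13}
$$

In particular, $\sigma_0(2)=32/27$, and $\sigma_0(c)=1+1/(2c^2)+O(c^{-3})$ as $c\to\infty$.

**Theorem 2.** *Let $c>1$ and $\sigma\ge\sigma_p(c)$. If $u$ is a nominal plan and $\sigma u$ is applied in the unscreened model, then (11) holds, whatever the number of groups. In particular, $J_p(\sigma\bar v)\le c\,J_1(\bar v)$.*

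**Proof.** The function $G$ is nondecreasing in $\beta$, and

$$
G(z,\alpha,1)=\max\Big\{\alpha,\ 1-\sigma(1-z)\frac{1-\alpha}{1-p\alpha}\Big\}. \tag{14}
$$

This expression is nondecreasing in $\alpha\in[0,1]$, with Lipschitz constant at most $\sigma/q$. For $r\ge1$, set

$$\psi(z,r)=G\big(z,\,1-(1-z)^r,\,1\big).$$

Since $1-(1-z)^r\le rz$, rearranging the second term of (14) gives

$$
\psi(z,r)\le rz\iff g(z,r)\le\sigma. \tag{15}
$$

For the constant function $c(t)=c$, it follows that

$$
G\big(a_k(s),\tilde a_k(s),\tilde a_k(t)\big)\le\psi(a_k(s),c)+\frac\sigma q\eta(t)\le c\,a_k(s)+\frac\sigma q\eta(t).
$$

This is (8) with $K=\sigma/q$. ∎

### 3.4 Worst-case epidemics

Theorems 1 and 2 reuse the nominal plan. The next result shows that optimizing the unscreened campaign anew does not improve the constants $c^*_{n_a}$ and $\sigma_p(c)$.

**Theorem 3.** *Let $0\le p<1$. The following assertions hold, even if the matrix $C$ is required to be symmetric with positive entries:*

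*i. the supremum of $J_p(\bar v)/J_1(\bar v)$ over all models with $n_a$ groups and all time-dependent capacities equals $c^*_{n_a}$;*

*ii. for $n_a\ge2$, the supremum over constant capacities lies between $c^*_{n_a-1}$ and $c^*_{n_a}$;*

*iii. if $c\ge1$ and $1\le\sigma<\sigma_p(c)$, there is a model, with some number of groups and a constant capacity, such that $J_p(\sigma\bar v)>c\,J_1(\bar v)$.*

The proof uses a chain of groups of rapidly increasing size. Each group is first exposed to its predecessor. It then receives just enough doses for its predicted number of susceptible individuals, and it finally suffers a wave that infects almost everyone who was missed.

**Lemma 2.** *Fix $\sigma\ge1$, $z\in(0,1)$, an integer $\ell\ge1$ and $\varepsilon>0$. Let $r_0=1$ and $r_k=\psi(z,r_{k-1})/z$. Then*

$$J_p(\sigma\bar v)\ge(r_\ell-\varepsilon)J_1(\bar v)$$

*holds in some model (A) with $\ell$ groups and a time-dependent capacity, and in some model (B) with $\ell+1$ groups and a constant capacity. In both, $C$ is symmetric with positive entries.*

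**Proof.** By (14), $r_k\ge1$ for all $k$. The models depend on a large integer $L$. All limits and $o(\cdot)$ terms refer to $L\to\infty$, and are uniform over the plans that respect the capacity $\sigma\bar v$.

*1. The chain.* Fix any $\mu\in(0,1)$. For $k=1,\dots,\ell$, let $P_k=L^k$ and $\gamma_{D_k}=\mu\gamma_k$. Let $I_1(0)=zP_1$, and $I_k(0)=1$ for $k\ge2$. Define $\rho_k(t)=\gamma_kP_k^{-1}\int_0^tI_k$, so that $D_k=\mu P_k\rho_k$. By (5),

$$
\big(1-e^{-\gamma_k(t-s)}\big)\frac{Z_k(s)}{P_k}\le\rho_k(t)\le\frac{Z_k(t)}{P_k}\qquad\text{for }s\le t. \tag{16}
$$

The intended value of $\lambda_kC_{kj}$ is denoted by $B_{kj}$, and is zero unless specified. Let $b=-\ln(1-z)/z$, and $B_{k,k-1}=b\gamma_{k-1}/P_{k-1}$ for $k\ge2$. With the convention $\rho_0\equiv z$, formula (3) takes the form

$$
1-a_k(t)=\exp\big(-b\rho_{k-1}(t)-X_k(t)\big). \tag{17}
$$

Here $X_k\ge0$ collects the other sources of infection, including the term $-\ln(1-1/P_k)=o(1)$ for $k\ge2$.

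Both models have times $\tau_0=\tau_0''=0$ and $\tau_{k-1}''<\tau_k<\tau_k'<\tau_k''$ with the following properties, with or without screening:

- (a) $\int_{\tau_{k-1}}^{\tau_k}\bar v=(1-z)P_k$, $\ \int_0^{\tau_{k-1}''}\bar v=o(P_k)$, and $\int_0^{\tau_k'}\bar v=(1-z+o(1))P_k$;
- (b) $\gamma_k(\tau_k''-\tau_k')\to\infty$;
- (c) $X_k(\tau_k)=o(1)$;
- (d) $X_k(\tau_k')\to\infty$, provided that $Z_k(\tau_k)\ge zP_k/2$.

*2. Symmetry.* In both models, the groups can be numbered from $1$ to $n_a$ so that $B$ is lower triangular. For $\delta>0$, put

$$\lambda_i=\delta^{n_a-i},\qquad C_{ij}=C_{ji}=(B_{ij}+\delta)/\lambda_i\quad\text{for }j\le i.$$

Then $\lambda_iC_{ij}$ equals $B_{ij}+\delta$ for $j\le i$, and $\delta^{j-i}(B_{ji}+\delta)$ for $j>i$. Thus $\lambda_iC_{ij}\ge B_{ij}$, and the excess vanishes as $\delta\to0$. The parameter $\delta$ is chosen last. Since $I_j\le P_j$ and $\int_0^\infty I_j\le P_j/\gamma_j$, it can be taken so small that the excess adds at most $1/L$ to each $X_k$, and at most $1$ to each incidence $F_iS_i$.

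*3. Model (A).* For $k\ge1$, let

$$
\tau_k=L^{3k},\quad\tau_k'=\tfrac14L^{3k+3},\quad\tau_k''=\tfrac12L^{3k+3},\quad\gamma_k=L^{-3k-2},\quad B_{kk}=L\gamma_k/P_k.
$$

Let $\bar v=(1-z)P_k$ on $[\tau_k-1,\tau_k]$ for $k=1,\dots,\ell$, and $\bar v=0$ elsewhere. Properties (a) and (b) are immediate. Here $X_k=L\rho_k+o(1)$. Property (c) follows from $\rho_k(\tau_k)\le\gamma_k\tau_k=L^{-2}$. Property (d) follows from (16), since $\gamma_k(\tau_k'-\tau_k)\to\infty$.

*4. Model (B).* Let $\bar v\equiv1$ and, for $k\ge1$,

$$
\gamma_k=1,\quad\tau_k=(1-z)(P_1+\dots+P_k),\quad\tau_k'=\tau_k+2\sqrt L,\quad\tau_k''=\tau_k+3\sqrt L.
$$

Properties (a) and (b) are again immediate. One further group, denoted by $*$ and listed first, serves as a clock:

$$
I_*(0)=1,\quad\gamma_*=1,\quad\gamma_{D_*}=1/P_*,\quad B_{**}=2/P_*,\quad B_{k*}=e^{-\tau_k-\sqrt L}.
$$

This group contributes at most one death. It satisfies $\dot I_*=(2S_*/P_*-1)I_*+\omega$, where $0\le\omega\le1$ by step 2. Hence $I_*\le2e^t$ and $P_*-S_*\le1+4e^t+(1+\sigma)t$. The latter bound does not involve $P_*$. For given $L$, the size $P_*$ can therefore be chosen so large that $I_*\ge e^t/2$ on $[0,\tau_\ell'']$. It follows that

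$$X_k(\tau_k)\le2e^{-\sqrt L}+o(1),\qquad X_k(\tau_k')\ge\tfrac12\big(e^{\sqrt L}-1\big),$$

which gives (c) and (d).

*5. The toll with screening.* On $[\tau_{k-1},\tau_k]$, give the whole capacity to group $k$ as long as it has susceptible individuals. It is shown by induction that $\rho_k(\infty)\le z+o(1)$, which holds for $k=0$.

If all $(1-z)P_k$ doses are used, then $Z_k(\infty)\le zP_k$. Otherwise $S_k(\tau_k)=0$, and (4), (17) and (c) give

$$Z_k(\infty)=Z_k(\tau_k)\le P_ka_k(\tau_k)\le(z+o(1))P_k.$$

By (16), the induction is complete. The groups other than $\ell$ contribute $o(P_\ell)$ deaths, so that

$$
J_1(\bar v)\le\mu(z+o(1))P_\ell. \tag{18}
$$

*6. The toll without screening.* Let $w$ be any plan that respects the capacity $\sigma\bar v$. It is shown by induction that $\tilde\rho_k(\tau_k'')\ge r_kz-o(1)$, which holds for $k=0$.

Put $\alpha=1-(1-z)^{r_{k-1}}\ge z$. By (17) and the induction hypothesis, $\tilde a_k(t)\ge\alpha-o(1)$ for $t\ge\tau_{k-1}''$. Integrating (2) and using $\tilde S_k\le(1-\tilde a_k)P_k$ gives

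$$
\tilde Z_k(t)\ge P_k\tilde a_k(t)-\int_0^t\frac{1-\tilde a_k}{1-p\tilde a_k}\,w_k\,ds. \tag{19}
$$

At $t=\tau_{k-1}''$, formula (19) and property (a) yield $\tilde Z_k\ge(\alpha-o(1))P_k$. Thus (d) applies, and $\tilde a_k(\tau_k')=1-o(1)$. The quotient in (19) is at most 1 and decreases with $\tilde a_k$. At $t=\tau_k'$, property (a) therefore yields

$$
\tilde Z_k(\tau_k')\ge\Big(1-\sigma(1-z)\frac{1-\alpha}{1-p\alpha}-o(1)\Big)P_k.
$$

By (14), the two lower bounds together state that $\tilde Z_k(\tau_k')\ge(r_kz-o(1))P_k$. Then (16) and (b) complete the induction.

Consequently $J_p(\sigma\bar v)\ge\mu(r_\ell z-o(1))P_\ell$, and comparison with (18) proves the lemma. ∎

**Proof of Theorem 3.** *i.–ii.* The upper bounds are given by Theorem 1. For $\sigma=1$, expanding (14) shows that

$$\psi(z,r)/z\longrightarrow\max\{r,\ 1+qr\}\qquad\text{as }z\to0,$$

uniformly for bounded $r\ge1$. Since $c_0^*=1$ and $1+qc_k^*=c_{k+1}^*\ge c_k^*$, the number $r_\ell$ tends to $c^*_\ell$. It suffices to apply Lemma 2(A) with $\ell=n_a$ and Lemma 2(B) with $\ell=n_a-1$.

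*iii.* Choose $z$ with $g(z,c)>\sigma$, so that $cz<1$. One has

$$(1-z)\,g(z,r)=q(1-rz)(1-z)^{-r}+p(1-rz).$$

Both terms are nonincreasing in $r\in[1,c]$. Indeed, the logarithmic derivative of the first one is

$$-\frac{z}{1-rz}-\ln(1-z)\le-\frac z{1-z}-\ln(1-z)<0.$$

Hence $g(z,r)>\sigma$ on $[1,c]$. By (15), the continuous function $\psi(z,r)/z-r$ is positive on this compact interval, so it has a positive minimum there. Therefore $r_\ell>c$ for some $\ell$, and Lemma 2(B) concludes the proof. ∎

### 3.5 Application to MPC-based vaccination

The MPC of Sonveaux et al. (2026) runs on the Euler discretization of (1) with a step of one day. Its counterpart for a recorded fraction $p$ is

$$
\begin{aligned}
1-a_k(n+1)&=(1-a_k(n))(1-F_k(n)),\\
M_k(n+1)&=\Big(M_k(n)-\frac{u_k(n)}{1-pa_k(n+1)}\Big)_+,\\
I_k(n+1)&=(1-\gamma_k)I_k(n)+M_k(n)\big(a_k(n+1)-a_k(n)\big),\\
D_k(n+1)&=D_k(n)+\gamma_{D_k}I_k(n).
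\end{aligned} \tag{20}
$$

For $p=1$ and a nominal plan, $S_k=(1-a_k)M_k$ satisfies $S_k(n+1)=(1-F_k(n))S_k(n)-u_k(n)$, as in their model. The escape probability $\prod_n(1-F_k(n))$ now depends on how the infection pressure is spread over the days. A margin on the transmission probabilities compensates for this.

**Corollary 1.** *Suppose that $\gamma_k\le1$ for all $k$. Let $0<h<1$ and $\chi=-\ln(1-h)/h$. Consider two trajectories of (20) from the same initial state:*

1. *the trajectory with $p=1$ and every $\lambda_k$ multiplied by $\chi$, under a nominal plan $u$, along which $F_k(n)<1$ is assumed;*
2. *the unscreened trajectory with the original $\lambda_k$, under the plan $\sigma u$, along which $\tilde F_k(n)\le h$ is assumed.*

*Then $\tilde D_k(n)\le c\,D_k(n)$ for all $k$ and $n$, provided that either $\sigma=1$ and $c=c^*_{n_a}$, or $c>1$ and $\sigma\ge\sigma_p(c)$.*

**Proof.** Let $Z_k(n)=I_k(n)+\gamma_k\sum_{i<n}I_k(i)$ and $m_k(i)=M_k(i-1)-M_k(i)$. Summation by parts gives (6) and (7), with the integrals replaced by sums over $1\le i\le n$. Formula (5) becomes

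$$\sum_{i<n}I_k(i)=\sum_{i<n}(1-\gamma_k)^{n-1-i}Z_k(i).$$

Take $c(n)=Q(\tilde a(n))$ in the first case and $c(n)=c$ in the second. The inequalities $\tilde a_k\le\bar a_k$ and $\tilde Z_k\le c(\cdot)Z_k$ hold on day $0$. Suppose that they hold before day $n$. Then $\sum_{i<n}\tilde I_j(i)\le c(n)\sum_{i<n}I_j(i)$ for all $j$, which gives the claim on deaths for day $n$. Moreover,

$$
-\sum_{i<n}\ln(1-\tilde F_k(i))\le\chi\sum_{i<n}\tilde F_k(i)\le c(n)\sum_{i<n}F_k(i)\le-c(n)\sum_{i<n}\ln(1-F_k(i)).
$$

Thus $\tilde a_k(n)\le\bar a_k(n)$. The verifications of (8) in Theorems 1.i and 2 are algebraic, and apply here with $\eta=0$. By (6) and (7), $\tilde Z_k(n)\le c(n)Z_k(n)$, which completes the induction. ∎

Theorem 2.iii of Sonveaux et al. (2026) states that, when their MPC is started on day $n_v$ from a feasible state, the subsequent deaths are at most its optimal cost $V_N^0(x(n_v))$. Let the plan be generated by running this MPC on the nominal model with the margin $\chi$. Under the assumptions of Corollary 1, its unscreened execution satisfies

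$$
\sum_k\tilde D_k(\infty)\le c\Big(\sum_kD_k(n_v)+V_N^0(x(n_v))\Big),
$$

where both terms on the right are computed with the margin.

## 4 Results and Discussion

### 4.1 Values of the constants

Table 1 gives the sharp factor for six age groups, the number used for Wallonia. If half of the infections are recorded, perfect screening cannot divide the minimal death toll by more than 2, whatever the number of groups.

| Recorded fraction $p$ | 0 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|
| $c_6^*$ | 7 | 3.467 | 1.985 | 1.334 |

*Table 1: Worst-case factor on the death toll at equal capacity (rounded up)*

Table 2 evaluates (13). When no infection is recorded, doubling the capacity keeps the death toll within 25% of the optimum with screening. By Theorem 3.iii with $c=1$, no finite multiplier guarantees a match with that optimum.

| Guaranteed factor $c$ | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
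| $\sigma_0(c)$ | 1.993 | 1.449 | 1.186 | 1.068 | 1.023 |

*Table 2: Smallest capacity multiplier that guarantees the factor $c$ for every model when $p=0$ (rounded up)*

### 4.2 Discussion

The epidemics of Lemma 2 are extreme, and Theorem 1.ii is much more informative when a campaign succeeds in limiting exposure. For the MPC trajectory plotted by Sonveaux et al. (2026), the daily maxima of the force of infection add up to about $0.05$ from the start of vaccination. This suggests that the absence of screening would raise the total of about 2,120 deaths since the outbreak by at most 5–6%. The figure is only indicative, since those data come from the Euler scheme and Theorem 1.ii concerns continuous time.

Theorems 1 and 2 tolerate two changes of the model. First, the recorded fraction may depend on age. It suffices to take $p=\min_kp_k$, because the bound on $\tilde M_k$ leading to (7) remains valid. Second, the vaccine may fully protect a fraction $e_k$ of its susceptible recipients and leave the others unprotected, with each individual called once. In both models, the expression (4) is then replaced by $e_kZ_k+(1-e_k)P_ka_k$. Inequality (10) still follows from (6)–(9), and the rest of the proof is unchanged.

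All the ratios count deaths from the start of the outbreak. No such ratio is claimed for the deaths that occur after vaccination begins. Immunity after infection is also assumed to be permanent, as in the nominal model.

## 5 Conclusion

In this work, the assumption that every dose reaches a susceptible individual was removed from the age-structured SIRD model. In continuous time, the cumulative death toll of any plan grows by at most the factor $1+q+\dots+q^{n_a}$, where $q$ is the unrecorded fraction of infections. This factor is sharp for time-dependent capacities. The capacity multiplier $\sigma_p(c)$ is necessary and sufficient to guarantee a factor $c$ for all numbers of groups, even when the capacity is constant. With a margin on transmission, these bounds also apply to plans generated by MPC.

Three questions remain open. The first is the exact factor for a constant capacity, which lies between $c^*_{n_a-1}$ and $c^*_{n_a}$. The second is the sharp factor for the Euler model without a margin. The third is whether a similar guarantee holds when the MPC is reinitialized every day from recorded cases.

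## Data availability

No new data were generated. The Walloon figures in Section 4.2 were computed from the plotted coordinates in Sonveaux et al. (2026).
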